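# The Price of Confidence in Coarse PAC Learning of the Best Plackett-Luce Item

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider PAC-learning a good item among $n$ from top-$m$ rankings of subsets of exactly $k$ items, when any item within a large factor $C=1/(1-\epsilon)$ of the best Plackett-Luce weight is acceptable. The upper bound of Saha and Gopalan covers this range of $\epsilon$, but their lower bounds do not. We determine the worst-case sample complexity up to universal constants, simultaneously in $n,k,m,C$ and the error probability $\delta$, for all $C$ above a universal constant. At constant confidence their bound can be improved by a factor of order $k\ln k$. However, confidence cannot then be bought at a logarithmic price. For $n=k=C$ and winner feedback, the sample complexity is $\Theta(1/\delta)$ down to $\delta=k^{-1/2}$. For smaller $\delta$ it alternates between polynomial growth and plateaus near $k^{1/2},k^{2/3},k^{3/4},\dots$.

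## 1 Introduction

We study the search for a good item when each test displays exactly $k$ items and reveals the top of a noisy Plackett-Luce (PL) ranking. With the largest weight normalised to $1$, the learner must return an item of weight at least $1-\epsilon$ with probability at least $1-\delta$.

Saha and Gopalan [SG20, Thm. 4] give a winner-feedback guarantee for every $\epsilon\in[0,1]$. It stops improving at $\epsilon=1/2$, where it is of order $\frac{\Theta_{[k]}}{k}\,n\ln\frac k\delta$, with $\Theta_{[k]}$ the total weight of the best $k$ items. (Their factor $\ln\frac1\epsilon$ counts phases, so we read it as at least $1$.) Their lower bounds concern $\epsilon=0$, and those of [SG19] concern small $\epsilon$.

Our focus is on how far the guarantee can be improved as $\epsilon\to1$, when the learner only has to avoid items more than $C=1/(1-\epsilon)$ times weaker than the best. Planting one strong item among equal ones suggests the answer $(n/k+n/C)\ln(1/\delta)$, up to logarithms. This guess is right at constant confidence and wrong in general. Our contributions are as follows.

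**(1)** We give an algorithm whose sample complexity is of the order of an explicit quantity $\Phi$ (Thm. 3). It needs only its budget, and is optimal for all large $C$ and all $\delta\le1/8$ at once.

**(2)** We prove a matching lower bound for all adaptive algorithms (Thm. 4). The hard instances have three weight levels, including a best item that is rarely seen but makes other items unacceptable.

**(3)** We deduce that the sample complexity can be polynomial in $1/\delta$, with infinitely many phase transitions (Cors. 6 and 7). The cause is the fixed subset size.

Related work and the origins of our tools are discussed in Appendix A.

## 2 Problem Setup

**Notation.** Throughout, $1\le m<k\le n$, $\delta\le1/8$, $L=\ln(1/\delta)$, and $\theta(S)=\sum_{i\in S}\theta_i$. The letter $a$ denotes a universal constant that may change between occurrences. The symbol $\asymp$ denotes equality up to universal constant factors. We do not optimise constants.

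**Definition 1 (PL model with top-$m$ feedback).** An instance is a vector of positive weights $(\theta_1,\dots,\theta_n)$. A *play* of a $k$-set consists of $m$ successive *draws*. If $U$ is the set of its items not yet listed in this play, the next draw lists $i\in U$ with probability $\theta_i/\theta(U)$. Winner feedback is the case $m=1$.

An item is *bad* if $\theta_i<\max_l\theta_l/C$.

**Definition 2 (Sample complexity).** $Q^*$ is the least $Q$ for which some algorithm, on every instance and with probability at least $1-\delta$, stops within $Q$ plays and returns an item that is not bad.

This is the worst case of the notion used in [SG20]. By truncation, the algorithm may be assumed always to stop within $Q^*$ plays.

Our results are stated in terms of

$$
\Phi=\frac nk+\frac{nL}{km\ln(1+C/k)}+\Big(1+\frac{k}{mC}\Big)\frac{\ln k}{\ln C}+\Psi .
$$

Here $\Psi$ is the maximum, over integers $1\le j\le L$ and reals $0\le u\le k$, of

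$$
\psi(j,u)=j\,\min\Big\{\frac{n}{mC}\,e^{(L-u)/j},\ \ 1+\frac km\Big(\frac uk\Big)^{1/(j+1)}\Big\}.
$$

The first three terms of $\Phi$ are the costs of displaying a strong item, not overlooking it, and singling it out. The term $\Psi$ is the cost of making sure that the output is not weak.

## 3 An optimal algorithm for coarse tolerance

**High-level idea.** An item is trustworthy only if it is listed repeatedly. We therefore choose one $k$-set $S$ and wait for repetitions in it. This works if $S$ contains the best item or has large total weight. A screening tournament is likely to lose the best item only in a heavy subset, and a second tournament recovers a constant fraction of that subset's weight.

**Algorithm description.** The input is an integer $r\ge1$. Set

$$q=r\lceil n/k\rceil,\qquad \alpha_\ell=\frac1{100\ell^2},\qquad r_\ell=r\alpha_\ell^{-6}.$$

A *block* is a nonempty set of at most $\lfloor k/2\rfloor$ items. Blocks may overlap. For each $k$-set, fix a partition into at most seven *pieces*, each of size at most $\max(1,\lfloor k/4\rfloor)$.

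A *knockout* pairs up its blocks at levels $\ell=1,2,\dots$ until one remains, giving a bye to any unpaired block. A level-$\ell$ match between $A$ and $B$ chooses any $k$-set $H\supseteq A\cup B$, called its *heat*. It plays $H$ exactly $r_\ell$ times and advances one block, as specified below.

**Step 1: Screening.** Partition $[n]$ into at most $4n/k$ blocks and run a knockout. Each match advances the $\lfloor k/2\rfloor$ items of its heat listed most often in the first $\lceil m/16\rceil$ positions. Call the final block $F$.

**Step 2: Finding a heavy block.** Run a knockout on the pieces of all heats of Step 1. A level-$\ell$ match reads only the first $d_\ell=\lceil\alpha_\ell^3m\rceil$ positions and computes two sets:

- $G$ is the set with the most listings among $A$, $B$ and the pieces of $H$.
- $K$ consists of the items that occupy one of the first $d_\ell-1$ positions in more than $\alpha_\ell^2r_\ell$ plays.

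It advances $G\cup K$. Since $|K|\le(d_\ell-1)/\alpha_\ell^2\le\alpha_\ell m$, sizes grow by at most $\lfloor k/4\rfloor$ over all levels, so this set is a block. Call the final block $B^*$.

**Step 3: Waiting for collisions.** Choose any $k$-set $S\supseteq F\cup B^*$ and play it in two batches of $M=12q$ plays. Within a batch, index the $Mm$ listings by taking all first positions in order of play, then all second positions, and so on.

Let $T_j$ be the first index at which some item has been listed $j$ times, or $\infty$ if there is none. Let $J$ be the largest $j\le q$ with $T_j<\infty$. The batch's *leader* is the item at index $T_J$. Return the leader of the batch with larger $J$, breaking ties by smaller $T_J$. All other ties are broken arbitrarily.

**Theorem 3 (Upper bound).** *The algorithm makes $O(rn/k)$ plays. There are universal constants $\Lambda,C_0$ such that, if $C\ge C_0$ and $r\ge\Lambda\Phi k/n$, it returns a bad item with probability at most $\delta$. Hence $Q^*=O(\Phi)$ for $C\ge C_0$.*

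**Proof sketch.** The proof rests on three claims.

**Claim 1.** A match in Step 2 loses little weight, even in high moments (Lem. 9).

**Claim 2.** It is unlikely that $S$ both omits the best item and is light (Lem. 10).

**Claim 3.** Step 3 returns an item of weight at most $x$ after a $j$-fold collision with probability at most $(axk/\theta(S))^j$. There is a further gain when $(j+1)$-fold collisions are likely (Lem. 11).

Summing over $j$ gives the result. The complete proof is in Appendix B. $\square$

**Remark 1.** Since $je^{L/j}\le e^L$ for $1\le j\le L$, we always have $\Psi\le n/(mC\delta)$. So for $m=1$, $\delta=1/8$ and $C=k$, we get $\Phi\asymp n/k$. On instances with $\Theta_{[k]}\asymp k$, the guarantee of [SG20, Thm. 4] is of order $n\ln k$. It is therefore not instance-optimal for large $\epsilon$.

## 4 Lower bounds on sample complexity

**Theorem 4 (Lower bound).** *For every $C\ge2$, $Q^*=\Omega(\Phi)$. Consequently $Q^*\asymp\Phi$ for all $C\ge C_0$.*

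The first three terms follow from standard arguments with one planted item. The fourth comes from the next lemma.

**Lemma 5 (Collision lower bound).** *Let $c=e^{-36}$, let $j,Q$ be positive integers, and let $1\le u\le k$. Suppose that*

$$\frac{jn}{mC}\le Q\le c\,\psi(j,u).$$

*If an algorithm stops within $Q$ plays with probability at least $1-e^{-u}/8$ on every instance, then on some instance it returns a bad item with probability greater than $\delta$.*

**Proof sketch.** Most items have weight $1$, and a random minority have a smaller weight $\eta$. With probability about $e^{-u}$ or more, no item is listed more than $j$ times. Lowering the weight of the output to $\eta$ then costs at most a factor $\eta^j$ in likelihood. Separately, an item of weight $w=jn/(mQ)$ can be hidden at a cost of $e^{-O(j)}$. Its presence makes weight $\eta=w/(2C)$ bad. The complete proofs are in Appendix C. $\square$

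## 5 The dependence on confidence

**Corollary 6 (Linear dependence on $1/\delta$).** *If $n=k=C\ge C_0$, $m=1$ and $k^{-1/2}\le\delta\le1/8$, then $Q^*\asymp1/\delta$.*

*Proof.* The first three terms of $\Phi$ sum to $O(L)$. Also $\Psi\le1/\delta$ by Remark 1, and $\Psi\ge\psi(1,1)=1/(e\delta)$. $\square$

**Remark 2.** The lower bound in Cor. 6 also holds for expected stopping time. By Lem. 5 with $j=u=1$, an algorithm with error at most $\delta$ must, on some instance, make $\Omega(1/\delta)$ plays with constant probability.

**Remark 3.** If pairs may also be played, $O(L^2)$ plays suffice in Cor. 6 for $k\ge2C_0$. Run our algorithm $\lceil L\rceil$ times with tolerance $C/2$ and error $1/8$, at $O(1)$ plays per run. Then select an output within a factor $2$ of the best output. For $N$ items and error $\delta/2$, this takes $O(NL)$ pairwise comparisons [FOPS17].

**Corollary 7 (Phase diagram).** *Fix $\nu\ge1$, $0\le\mu<1$ and $\gamma,\beta>0$. Let $n=\lfloor k^\nu\rfloor$, $m=\lfloor k^\mu\rfloor$, $C=k^\gamma$ and $\delta=k^{-\beta}$. Then*

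$$
\lim_{k\to\infty}\frac{\ln Q^*}{\ln k}=\max\Big\{\nu-1,\ \ \nu-\mu-\gamma,\ \ \sup_{j\ge1}\min\Big(\nu-\gamma+\frac\beta j,\ \frac j{j+1}\Big)-\mu\Big\},
$$

*where $j$ ranges over the integers.*

*Proof.* The first three terms of $\Phi$ together have exponent $\max\{\nu-1,\nu-\mu-\gamma\}\ge0$. Taking $u=1$ and any fixed $j$ gives the lower bound. For the upper bound, if $u\le L$ then $\psi(j,u)\le L^2\min\{\frac{n}{mC}k^{\beta/j},\,1+k^{j/(j+1)}/m\}$. If $u>L$ then $\psi(j,u)\le nL/(mC)$. $\square$

For $n=k=C$ and winner feedback, the exponent begins as follows.

| $\beta$ | $(0,\frac12]$ | $[\frac12,1]$ | $[1,\frac43]$ | $[\frac43,2]$ | $[2,\frac94]$ | $[\frac94,3]$ |
|---|---|---|---|---|---|---|
| exponent | $\beta$ | $1/2$ | $\beta/2$ | $2/3$ | $\beta/3$ | $3/4$ |

## 6 Conclusion and Future Work

We have found, up to constants, the best worst-case guarantee available in the model of [SG20] when $\epsilon$ is near $1$. It would be interesting to obtain an instance-by-instance characterisation in this range, and to determine the optimal expected stopping time for all parameters.

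## Appendix A: Related Works

The closest results are [SG20] and the small-$\epsilon$ bounds $O(\frac{n}{m\epsilon^2}\ln\frac k\delta)$ and $\Omega(\frac{n}{m\epsilon^2}\ln\frac1\delta)$ of [SG19]. Chen, Li and Mao [CLM18] treat exact identification with winner feedback and variable subset sizes, up to polylogarithmic factors. On an instance with one planted item, their bound already gives $n/k+n/C$. Later work on exact identification includes [YF23, GR26]. In classical multinomial selection, where a gap below the best item is assumed, one planted item is the least favourable configuration [KM59]. The term $\Psi$ arises because no gap is assumed here.

Several of our tools are borrowed. Knockouts with increasing repetition appear in [FRPU94, FOPS17]. Reading rankings in parallel, position by position, is the idea of the MEDRANK rule [FKS03]. The threshold $k^{1-1/j}$ for $j$-fold collisions, and lower bounds based on their absence, are familiar from distribution testing [V11, AOST15]. Appendix C.2 uses standard change-of-measure arguments, as in [KCG16].

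## Appendix B: Appendix for Sec. 3

In this appendix item $1$ is a best item and $\theta_1=1$. We use $\sup_{x\ge0}x^je^{-x}\le j^j$ repeatedly, and $\xi$ denotes a standard exponential variable.

### B.1 Listing counts

**Lemma 8.** *Play a $k$-set $S$ exactly $R$ times. Let $N_i$ count the listings of $i$ in the first $d\le m$ positions.*

*(a) For $0\le s\le R/4$, $\Pr(N_i\le s)\le\exp\big(s-\frac{Rd\,\theta_i}{4\theta(S)}\big)$.*

*(b) For integers $1\le j\le R$, $\Pr(\max_iN_i<j)\le\exp\big(-k(\frac{Rd}{4jk})^j\big)$. This probability is zero if $Rd>(j-1)k$.*

*Proof.* Generate each ranking as the order of first appearances in an i.i.d. sequence with law $\pi_i=\theta_i/\theta(S)$. Its first $d$ positions contain the first $d$ terms of the sequence.

(a) Put $y=d\pi_i$. A play misses $i$ with probability at most $e^{-y}$. Hence

$$\mathbb E\,e^{-(y+1)N_i}\le\big(e^{-y}+(1-e^{-y})e^{-y-1}\big)^R\le e^{-Ry/2}.$$

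Markov's inequality gives the bound $e^{(y+1)s-Ry/2}\le e^{s-Ry/4}$.

(b) The last assertion is the pigeonhole principle, so assume $Rd\le jk$. Form $j$ disjoint groups of $\lfloor R/j\rfloor$ plays. Each group supplies $v\ge Rd/(2j)$ i.i.d. terms. An item occurring in every group has $N_i\ge j$.

The coordinates of independent multinomial vectors are negatively associated [JP83]. In particular, decreasing events on disjoint sets of coordinates hold jointly with at most the product of their probabilities. Therefore

$$\Pr(\max_iN_i<j)\le\prod_{i\in S}\phi(v\pi_i),\qquad\phi(z)=1-(1-e^{-z})^j.$$

The function $\phi$ is log-concave, being the survival function of the log-concave density $je^{-z}(1-e^{-z})^{j-1}$. So the product is at most $\phi(v/k)^k\le\phi(z)^k$, where $z=Rd/(2jk)\le1/2$. Finally, $1-e^{-z}\ge z/2$. $\square$

### B.2 Analysis of Steps 1 and 2

**Lemma 9.** *Consider a level-$\ell$ match in Step 2 with input block $A$, and put $W=\theta(A)/\theta(G\cup K)$. Conditionally on the past, $\mathbb EW^j\le e^{17\alpha_\ell j}$ for $1\le j\le rm$.*

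*Proof.* Write $\alpha=\alpha_\ell$, $R=r_\ell$ and $d=d_\ell$. Fix $y>1$ and put $z=e^{16\alpha}y^2$. Fix one of the at most nine candidates $D$ for $G$, and consider the event $\mathcal E=\{G=D,\ W>z\}$. Define

$$A'=A\setminus D,\qquad D'=D\setminus A,\qquad v=\theta(D')+(z-1)\theta(D).$$

Call one of the $Rd$ draws *good* if, just before it, the items of $A'$ unlisted in the current play have weight at least $(1-\alpha)v$.

On $\mathcal E$ we have

$$\theta(A'\setminus K)\ge\theta(A)-\theta(D\cup K)+\theta(D')\ge v.$$

Each item of $A'\setminus K$ occupies one of the first $d-1$ positions in at most $\alpha^2R$ plays. So at most $\alpha R$ plays list more than an $\alpha$ fraction of this set's weight in those positions. Thus all but $\alpha Rd$ draws are good.

Let $N(X)$ count the good draws that fall in $X$. On $\mathcal E$, the set $D$ has at least $Rd/7$ listings, and at least as many as $A$. Hence

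$$Y:=N(D')-N(A')+14\alpha N(D)\ge\big(-\alpha+14\alpha(\tfrac17-\alpha)\big)Rd\ge\alpha Rd/2.$$

We claim that $y^Y$, updated draw by draw, is a supermartingale. Only good draws change it, so it suffices to check

$$\theta(D')\,y^{14\alpha}(y-1)+\theta(D)(y^{14\alpha}-1)\le(1-\alpha)v\,(1-1/y).$$

Since $y^{14\alpha}-1\le14\alpha(y-1)$, this follows from

$$y^2\big(\theta(D')+14\alpha\theta(D)\big)\le(1-\alpha)\big(\theta(D')+(z-1)\theta(D)\big).$$

The worst case is $\theta(D')=\theta(D)$. There the inequality reads $y^2(1+14\alpha)\le(1-\alpha)z$, which holds.

Now use Markov's inequality, a union bound over $D$, and $Rd\ge rm\alpha^{-3}$. They give

$$\Pr(W>e^{16\alpha}y^2)\le9y^{-rm/(2\alpha^2)}.$$

So $\ln W$ is stochastically dominated by $16\alpha+\frac{4\alpha^2}{rm}(\ln9+\xi)$. Consequently $\mathbb EW^j\le e^{16\alpha j}\,9^{4\alpha^2}/(1-4\alpha^2)\le e^{17\alpha j}$. $\square$

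**Lemma 10.** *For $1\le j\le rm$, the set $S$ of Step 3 satisfies*

$$\mathbb E\Big[\Big(\frac k{\theta(S)}\Big)^j\mathbf 1\{1\notin S\}\Big]\le14^j\Big(16^j+\Big(\frac{jk}{rm}\Big)^j\Big).$$

*Proof.* Follow the branch of the Step 1 knockout that starts at the block containing item $1$. If $1\notin S$, there is a first heat $H^*$ on this branch that drops item $1$.

Consider a level-$\ell$ heat $H\ni1$ with $\theta(H)\le k/16$. Then $k\ge16$, so $d=\lceil m/16\rceil\le k/8$. A dropped item has at most $s=2r_\ell d/k$ listings. We have $s\le r_\ell/4$ and $s\le r_\ell d/(8\theta(H))$. By Lem. 8(a), item $1$ is dropped with probability at most $\exp(-r_\ell m/(128\,\theta(H)))$.

Separating out the case $\theta(H^*)>k/16$ and summing over levels gives

$$\mathbb E\Big[\Big(\frac k{\theta(H^*)}\Big)^j;\ H^*\text{ exists}\Big]\le16^j+\sum_\ell\Big(\frac{128jk}{r_\ell m}\Big)^j\le16^j+\Big(\frac{jk}{rm}\Big)^j.$$

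Condition on Step 1. Some piece of $H^*$ has weight at least $\theta(H^*)/7$. Apply Lem. 9 successively along its branch in Step 2. Since $\exp(17\sum_\ell\alpha_\ell)\le2$, the conditional expectation of $\theta(B^*)^{-j}$ is at most $(14/\theta(H^*))^j$. Finally, $\theta(S)\ge\theta(B^*)$. $\square$

### B.3 Analysis of Step 3

Define $f_j=\exp\big(-k(\frac{qm}{jk})^{j+1}\big)$ if $qm<jk$, and $f_j=0$ otherwise.

**Lemma 11.** *Fix $S$, with heaviest item $b$, and fix $x>0$. Let $p_j$ be the probability that the output has weight at most $x$ and the selected batch has $J=j$. Then, for $1\le j\le q$,*

$$p_j\le\Big(ax\min\Big\{\frac k{\theta(S)},\frac{k^{1/j}}{\theta_b}\Big\}\Big)^j\Pr(J\le j)^{1/3},$$

*where the last probability refers to a single batch. For $j<q$,*

$$\Pr(J\le j)\le\min\{e^{\,j-3qm\theta_b/\theta(S)},\ f_j\}.$$

*Proof.* The second assertion follows from Lem. 8 with $R=M$ and $d=m$.

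For the first, let $U_s$ be the unlisted set before position $s$ of a play. Put

$$\sigma_d=\sum_{s\le d}\mathbb E\frac1{\theta(U_s)},\qquad\rho(d)=\frac{\theta(S)\sigma_d}{d}.$$

The function $\rho$ is nondecreasing and $\rho(1)=1$. Item $i$ appears in the first $d$ positions with probability at most $\theta_i\sigma_d$.

Use primes for the second batch, and put $T=\min(T_j',Mm)$ and $\bar\rho=\rho(\lceil T/M\rceil)$. If the first batch is selected with $J=j$, then $J'\le j$, and the output is listed $j$ times among the first $T$ indices of the first batch.

Condition on the second batch. For an item of weight at most $x$, the number of those listings is a sum of independent indicators, with mean at most $xT\bar\rho/\theta(S)$. It reaches $j$ with probability at most $(xT\bar\rho/\theta(S))^j/j!$. A union bound over items and batches, followed by Hölder's inequality, gives

$$p_j\le2k\Big(\frac{ex}{j\theta(S)}\Big)^j\,\|T\|_{3j}^j\,\|\bar\rho\|_{3j}^j\,\Pr(J'\le j)^{1/3}.\tag{1}$$

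**Moments of $T$.** Let $4j\le t\le Mm$ be an integer. The first $t$ indices cover $R=\min(t,M)\ge4j$ plays to a depth $d$ with $Rd\ge t/2$. Lem. 8 gives

$$\Pr(T>t)\le\min\Big\{\exp\Big(-\Big(\frac t{8jk^{1-1/j}}\Big)^j\Big),\ \exp\Big(j-\frac{t\theta_b}{8\theta(S)}\Big)\Big\}.$$

Thus $T-4j-1$ is stochastically dominated both by $8jk^{1-1/j}\xi^{1/j}$ and by $8(j+\xi)\theta(S)/\theta_b$. It follows that

$$\|T\|_{3j}\le aj\min\{k^{1-1/j},\ \theta(S)/\theta_b\}.\tag{2}$$

**Moments of $\bar\rho$.** Let $d\ge2$, and let $\pi$ be the probability that $b$ is absent from the first $d-1$ positions. We claim that $\pi\le1/(\theta_b\sigma_d)$.

Give the items independent Poisson clocks with rates $\theta_i$. The order of first rings is a PL ranking, and $\sigma_d$ is the expected time until $d$ distinct items have rung. Cut time at the rings of $b$. Each resulting interval independently contains rings of at least $d-1$ other items with probability $\pi$. By the end of the first such interval, $d$ items have rung. By Wald's identity this time has mean $1/(\pi\theta_b)$, which proves the claim.

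If $\rho(d)>2$, then $d\theta_b>\theta(S)/2$, since otherwise $\theta(U_s)\ge\theta(S)/2$ for all $s\le d$. In that case the claim gives $\pi\le2/\rho(d)$.

For $y\ge8$, let $d$ be the least depth with $\rho(d)>y$. (If there is none, then $\bar\rho\le y$ surely.) The event $\bar\rho>y$ implies $T_j'>(d-1)M$. So $b$ is absent from the first $d-1$ positions in at least $M/2$ plays. Therefore

$$\Pr(\bar\rho>y)\le2^M(2/y)^{M/2}\le(8/y)^{6j}.$$

This gives $\mathbb E(\bar\rho/8)^{3j}\le2$. Substituting this and (2) into (1) proves the lemma. $\square$

### B.4 Proof of Theorem 3

A knockout on $N$ blocks has at most $N2^{1-\ell}$ matches at level $\ell$, so it makes $O(rN)$ plays. Both knockouts have $N=O(n/k)$. Also $rn/k\le q\le2rn/k$. This proves the budget bound. Since $\Phi\ge n/k$, the choice $r=\lceil\Lambda\Phi k/n\rceil$ uses $O(\Phi)$ plays.

For correctness, we first record that

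$$\Phi\ge\frac{nL}{mC},\qquad\Phi\ge\frac L{\ln C},\qquad q\ge\Lambda\Phi,\qquad rm\ge\frac{\Lambda L}{2\ln(1+C/k)}.\tag{3}$$

For the second inequality, put $j=\lfloor L/\ln C\rfloor$. If $j\ge1$ then $\psi(j,0)=j$, so in all cases $\Phi\ge1+j$. The others follow directly from the definitions.

Apply Lem. 11 with $x=1/C$. Put $Z=a_0k/(C\theta(S))$, where $a_0$ is the constant of that lemma. Lems. 10 and 11 provide a universal $a$, fixed from now on, for which the following hold with $g_j=(\frac{ajn}{Cmq})^j$.

- **(i)** Always $p_j\le Z^j$. For $j<q$, also $p_j\le Z^jf_j^{1/6}$.
- **(ii)** For $j\le rm$, $\mathbb E[(2Z)^j;\,1\notin S]\le(a/C)^j+g_j$.
- **(iii)** If $1\in S$, then $p_j\le k(a/C)^j$. For $j<q$, also $p_j\le(\frac{ajk}{Cmq})^jf_j^{1/6}$.

The last bound uses the geometric mean of the two estimates of $\Pr(J\le j)$, and then maximises over $\theta(S)$. We take $\Lambda$ and $C_0$ sufficiently large in terms of $a$.

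**Small collision orders.** We claim that

$$g_jf_j^{1/6}\le16^{-j}\delta\qquad(1\le j\le L).\tag{4}$$

We may assume $qm<jk$. Put $u=\frac k6(\frac{qm}{jk})^{j+1}\le k$, so that $f_j^{1/6}=e^{-u}$. Then $j\frac km(u/k)^{1/(j+1)}\ge q/3>\Psi$. The minimum in $\psi(j,u)$ is therefore attained by its first entry, and

$$\frac{jn}{mC}e^{(L-u)/j}\le\Psi\le\frac q\Lambda.\tag{5}$$

Rearranging gives $g_je^{-u}\le(a/\Lambda)^j\delta$, which proves (4).

**Case $1\notin S$.** Let $j_1=\min(\lceil L\rceil,q,rm)$. We have $\min(1,\sum_{j\ge j_1}Z^j)\le(2Z)^{j_1}$. Also $(a/C)^j\le g_j$ whenever $f_j\ne0$. By (i), (ii) and (4), this case contributes an error probability of at most

$$\frac{2\delta}{15}+(a/C)^{j_1}+g_{j_1}.$$

By (3), $j_1\ge6L/\ln C$, so $(a/C)^{j_1}\le C^{-j_1/2}\le\delta^3$. In each of the following three cases, $g_{j_1}\le\delta/16$.

- If $j_1=\lceil L\rceil$, then (3) gives $g_{j_1}\le(2a/\Lambda)^{j_1}\le\delta^3$.
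- If $j_1=q\le L$, then $j_1>\Psi$. So (5) holds with $j=j_1$ and $u=0$, which gives $g_{j_1}\le(a/\Lambda)^{j_1}\delta$.
- If $j_1=rm\le L$, then (3) forces $\ln(1+C/k)\ge\Lambda/2$. Hence $g_{j_1}\le(ak/C)^{rm}\le(1+C/k)^{-rm/2}\le\delta^3$.

The contribution of this case is therefore at most $\delta/4$.

**Case $1\in S$.** Let $j_2=\lceil4\ln(k/\delta)/\ln C\rceil$. By (3) and the third term of $\Phi$, both $j_2$ and $j_2k/(mC)$ are at most $9\Phi$. In particular $j_2\le q$. We apply (iii) in three ranges.

- The terms with $j<j_2$ and $j\le L$ sum to at most $\delta/15$, by (4).
- The terms with $L<j<j_2$ sum to at most $\sum_{j>L}(9a/\Lambda)^j\le2\delta^3$.
- The terms with $j\ge j_2$ sum to at most $2kC^{-j_2/2}\le\delta^2$.

This case also contributes at most $\delta/4$, which completes the proof. $\square$

## Appendix C: Appendix for Sec. 4

Fix the learner's random seed, and truncate or pad its run to exactly $Q$ plays. A transcript $\omega$ consists of $t=mQ$ draws. If draw $s$ lists $i_s$ from the unlisted set $U_s$, then

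$$P_\theta(\omega)=\prod_{s=1}^t\frac{\theta_{i_s}}{\theta(U_s)}.\tag{6}$$

Weights are not normalised in this appendix.

### C.1 Proof of Lemma 5

Put

$$w=\frac{jn}{t},\qquad\eta=\frac w{2C},\qquad\lambda=e^{-28j}.$$

The hypotheses give $t\le2cjk$, $1\le w\le C$, and

$$\eta^j\ge(2c)^{-j}e^{u}\delta.\tag{7}$$

Under the prior $\Pi$, each item independently has weight $\eta$ with probability $\lambda$, and weight $1$ otherwise. Call the items of weight $\eta$ *light*. Let $\theta^h$ be $\theta$ with the weight of item $h$ replaced by $w$. Every light item other than $h$ is bad in $\theta^h$.

Let $\mathcal G$ be the set of pairs $(\theta,\omega)$ in which more than $n/2$ items have weight $1$ and no item is listed more than $j$ times.

**Step 1: When $\theta\sim\Pi$ and $\omega\sim P_\theta$, we have $\Pr(\mathcal G)\ge e^{-u}/4$.**

At least $n/2$ items are light with probability at most $2^n\lambda^{n/2}\le e^{-u}/16$. If $Q\le j$, no item can be listed more than $j$ times, and we are done.

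Suppose $Q>j$. The hypothesis then forces $\frac km(u/k)^{1/(j+1)}\ge1/c-1$. Consequently

$$m\le k/4,\qquad t\le2cjk\,(u/k)^{1/(j+1)}.\tag{8}$$

Call a $k$-set *diluted* if it contains more than $k/4$ light items. Until the learner plays a diluted set, $\theta(U_s)\ge k/2$, so each factor of (6) is at most $2/k$.

A fixed $k$-set is diluted with prior probability at most $2^k\lambda^{k/4}$. After $l$ plays there are at most $k^{ml}$ possible transcripts, and each determines the next set. Summing over the first diluted set,

$$\Pr(\text{a diluted set is played})\le\sum_{l<Q}k^{ml}(2/k)^{ml}\,2^k\lambda^{k/4}\le8^{jk}e^{-7jk}\le e^{-u}/16.$$

Next, realise the draws in continuous time. While item $i$ belongs to $U_s$, it accumulates credit at rate $\theta_i\le1$. It is listed when its credit reaches an independent standard exponential threshold. Its credit then resets and it receives a new threshold. By memorylessness this produces the law (6). Draw $s$ lasts $\xi_s/\theta(U_s)$, where the $\xi_s$ are i.i.d. standard exponentials.

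Draw in advance $t$ independent rows of thresholds. When an item is listed for the first time, give it the next unused row for its later thresholds. Let $\Gamma_1,\dots,\Gamma_t$ be the sums of the first $j$ entries of these rows. An item can be listed $j+1$ times only if the total elapsed time is at least its row's sum.

If no diluted set is played and $\sum_s\xi_s\le4t$, the total elapsed time is at most $8t/k$. A Chernoff bound gives $\Pr(\sum_s\xi_s>4t)\le(4e^{-3})^t\le e^{-3t/2}$. By (8),

$$p:=\Pr(\Gamma_1\le8t/k)\le\frac{(8t/k)^j}{j!}\le(16ec)^j(u/k)^{j/(j+1)}.$$

Thus $p\le1/4$ and $2pt\le4cj(16ec)^ju\le u$. The event that all row sums exceed $8t/k$ and $\sum_s\xi_s\le4t$ has probability at least

$$(1-p)^t-e^{-3t/2}\ge e^{-2pt}(1-e^{-t})\ge e^{-u}/2.$$

Subtracting the two exceptional probabilities proves Step 1.

**Step 2: Making the output light.**

Fix a transcript on which the learner has stopped, with an output $I$ that is listed at most $j$ times. Fix $h\ne I$. Lowering $\theta_I$ from $1$ to $\eta$ multiplies at most $j$ numerators of (6) by $\eta$, and increases no denominator. Since $\Pi$ is a product measure,

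$$\sum_{\theta:\,\theta_I=\eta}\Pi(\theta)P_{\theta^h}(\omega)\ge\lambda\eta^j\sum_\theta\Pi(\theta)P_{\theta^h}(\omega).\tag{9}$$

**Step 3: Hiding the best item.**

Suppose also that $(\theta,\omega)\in\mathcal G$. Let $V$ be the set of items of weight $1$ other than $I$, so $|V|\ge\lfloor n/2\rfloor\ge n/3$. For $h\in V$, put $X_h=\sum_{s:\,h\in U_s}1/\theta(U_s)$. By (6),

$$\frac{P_{\theta^h}(\omega)}{P_\theta(\omega)}\ge\prod_{s:\,h\in U_s}\frac{\theta(U_s)}{\theta(U_s)+w}\ge e^{-wX_h}.$$

Since $|V\cap U_s|\le\theta(U_s)$, we have $\sum_{h\in V}X_h\le t$. Jensen's inequality gives

$$\frac1n\sum_{h\ne I}P_{\theta^h}(\omega)\ge\frac13e^{-3wt/n}P_\theta(\omega)=\frac13e^{-3j}P_\theta(\omega).\tag{10}$$

**Conclusion.** Run the learner on $\theta^h$, with $\theta\sim\Pi$ and $h$ uniform in $[n]$. Combine (9) and (10), sum over transcripts, and average over the seed. The probability of a bad output is at least

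$$\tfrac13\lambda\eta^je^{-3j}\,\Pr(\mathcal G\text{ and the learner stops within }Q\text{ plays}),$$

where the last probability is under $\theta\sim\Pi$ and $\omega\sim P_\theta$. By Step 1 and the hypothesis, that probability is at least $e^{-u}/8$. By (7), the average error is at least $\frac1{24}(e^{-31}/(2c))^j\delta=\frac1{24}(e^5/2)^j\delta>\delta$. $\square$

### C.2 Proof of Theorem 4

Take an algorithm with budget $Q=Q^*$, output $I$, and error at most $\delta$. Let $P_0$ be the law of its run when all weights are $1$. Let $P_i$ be the law when item $i$ has weight $2C$ instead. Then $P_i(I=i)\ge1-\delta$, whereas $\frac1n\sum_iP_0(I=i)=1/n$. Write $\mathrm{kl}$ for binary relative entropy.

**First term.** The runs under $P_i$ and $P_0$ agree until $i$ is displayed. Averaging over $i$ gives $7/8\le(Qk+1)/n$. Hence $Q\ge3n/(8k)$.

**Second term.** For one play containing $i$, (6) gives

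$$\ln\frac{P_0}{P_i}\le\sum_{s:\,i\in U_s}\ln\Big(1+\frac{2C}{|U_s|}\Big).$$

Under $P_0$, the event $i\in U_s$ has probability $|U_s|/k$. By concavity, the divergence of this play is at most $m\ln(1+2C/k)\le2m\ln(1+C/k)$. The chain rule, data processing and convexity give

$$\frac{2Qkm}{n}\ln(1+C/k)\ge\frac1n\sum_i\mathrm{KL}(P_0\|P_i)\ge\mathrm{kl}(\tfrac12,1-\delta)\ge\frac L6.$$

**Third term.** For one play, $P_i/P_0$ is at most $2C$ if $i$ is listed, and at most $1$ otherwise. So under $P_i$ the item is listed with probability at most $\min(1,2Cm/k)$. Arguing as above with the divergence reversed,

$$Q\min\Big(1,\frac{2Cm}k\Big)\ln(2C)\ge\frac1n\sum_i\mathrm{KL}(P_i\|P_0)\ge\mathrm{kl}(\tfrac78,\tfrac1n)\ge\frac{\ln n}4\ge\frac{\ln k}4.$$

**Fourth term.** Put $Q'=\max(Q,\lceil nL/(mC)\rceil)$. The first two bounds show that $Q'=O(Q)$. The algorithm always stops within $Q'$ plays, so Lem. 5 gives $Q'>c\,\psi(j,u)$ for all $1\le j\le L$ and $1\le u\le k$. For $0\le u<1$ we have $\psi(j,u)\le e\,\psi(j,1)$. Therefore $Q=\Omega(\Psi)$.

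Adding the four bounds gives $Q^*=\Omega(\Phi)$. $\square$
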